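# Tight lower bounds for damped Newton descent on the self-concordant Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-concordant Perceptron solves a strictly feasible system $Ax>0$ with $M$ unit rows and margin $\Omega^{-1/2}$ in $O(M\log(M\Omega))$ damped Newton steps. Path following on the same function needs only $O(\sqrt M\log(M\Omega))$ steps. This paper shows that the gap is real.

We consider descents in exact arithmetic that start at the best multiple of the all-ones vector. For every fixed $\varepsilon>0$ and $M^{200}\le\Omega\le\exp(M^{1-\varepsilon})$, the worst case of the classical damping is $\Theta(M\log\Omega)$. For polynomial $\Omega$, line searches capped at the full Newton step can need a number of steps linear in $M$. On other instances with polynomial $\Omega$, every sequence of step sizes in $(0,1]$ needs at least a constant times $M^{2/3}$ steps. So no choice of damping matches path following.

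## Claim

The results are the following.

- **Definition 1:** An *instance* is a real matrix $A$ with unit rows such that $Ax>0$ has a solution. If $A$ has $M$ rows, put
$$\Omega_A=\min_{Ax\ge\mathbf 1}|x|^2,\qquad F_A(v)=\tfrac12|A^Tv|^2-\sum_{j=1}^M\log v_j\quad(v>0).$$
Let $\lambda_A(v)$ be the Newton decrement of $F_A$. To *normalize* $v$ is to replace it by its multiple with $|A^Tv|^2=M$. This multiple minimizes $F_A$ on the ray of $v$.

- **Definition 2:** A *descent* starts at the normalization of $\mathbf 1$ and repeats
$$v\leftarrow v-h\,\nabla^2F_A(v)^{-1}\nabla F_A(v),$$
with step sizes $h\in(0,1]$ that keep $v>0$. It stops when $AA^Tv>0$. Either every step is followed by a normalization or none is. All statements cover both variants.

  For $0<c\le1$, a *$c$-rule* takes $h=H(\lambda_A(v))$, where $H$ is continuous and $c\le(1+\lambda)H(\lambda)\le1$. The classical damping $1/(1+\lambda)$, used by Chan-Hon-Tong [4], is the case $c=1$.

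- **Lemma 1 (known):** A descent with a $c$-rule stops within $O_c(M\log(2M\Omega_A))$ steps. Path following finds $v$ with $AA^Tv>0$ in $O(\sqrt M\log(2M\Omega_A))$ Newton steps.

- **Theorem 1:** For all $c,\varepsilon\in(0,1]$ there are $c'>0$ and $M_0$ with the following property. Let $M\ge M_0$ and $M^{200}\le\Omega\le\exp(M^{1-\varepsilon})$. For every $c$-rule and either variant, there is a rational instance with at most $M$ rows and $\Omega_A\le\Omega$ on which the descent takes at least
$$c'M\log\Omega\quad\text{steps.}$$

- **Theorem 2:** Fix $c\in(0,1]$. For all large $M$, each of the following holds on some real instance with at most $M$ rows and $\Omega_A\le M^{100}$.
  - (a) Every descent whose steps satisfy $h\ge c/(1+\lambda_A)$ takes at least $c'M$ steps. Here $c'>0$ depends only on $c$.
  - (b) Every descent takes at least $c''M^{2/3}$ steps. Here $c''>0$ is absolute.

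  The step sizes may be chosen with full knowledge of the instance.

- **Corollary 1:** In the range of Theorem 1, the worst case of every $c$-rule is $\Theta_{c,\varepsilon}(M\log\Omega)$. This exceeds the path-following bound by a factor of order $\sqrt M$.

- **Corollary 2:** Consider instances with at most $M$ rows and $\Omega_A\le M^{100}$. Exact line search on $(0,1]$ can need a number of steps linear in $M$. So can backtracking from $h=1$ with fixed parameters and Armijo constant at most $1/2$. On some of these instances, every descent takes at least a constant times $M^{1/6}/\log M$ times as many steps as path following.

- **Remark (scope):** The trajectory behind Theorem 1 is unstable. Its instance depends on the rule, and its binary size is not bounded here. Theorem 2 needs no such tuning. Neither theorem treats rounded iterates or the unnormalized start $\mathbf 1/M$ that also appears in [4].

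The function $F_A$ and the first bound of Lemma 1 are taken from [4]. Minimizing $F_A$ is the positive semidefinite scaling problem, for which Khachiyan and Kalantari [6] gave a path-following method. Dvurechensky and Nesterov [5] obtain better guarantees for path following than for damped Newton on self-concordant functions, but theirs is a comparison of upper bounds. Faster methods are known when $AA^T$ is an M-matrix [7, 12].

The closest lower bound is Powell's [9]. He showed that Karmarkar's algorithm with line search can need a number of iterations proportional to the number of constraints, on a polygon approximating a disc. The idea of making the iterates creep along such a polygon is his. Anstreicher [1] studied the worst single step of that algorithm. Todd and Ye [10] proved a cube-root lower bound for long-step primal-dual methods. Bertsimas and Luo [2] showed that the square-root bound is tight for several potential reduction methods. I know of no earlier lower bound for damped Newton that reaches the full product of the number of constraints and the logarithmic condition number.

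The mechanism is as follows. Near a curved boundary, a step gains depth at first order in $h$ because the barrier pushes inward. It loses depth at second order because it moves along a straight line. A strong tangential force makes the two effects cancel, and the iterate then passes only $O(1)$ constraints per step.

One polygon gives about $M$ steps. To gain the factor $\log\Omega$, we hold the iterate near the boundaries of several polygons at once and lead it along a long helix in their product. Each polygon constraint is then visited about $\log\Omega$ times. Long descending paths in bounded regions are familiar from local minimization [11]. The trajectory is selected by a discrete form of Ważewski's retract argument [13].

## Proof

Below, $|\cdot|$ is the Euclidean norm, $a_\pm=\max(\pm a,0)$ and $e(\theta)=(\cos\theta,\sin\theta)$. The entrywise product is written $\circ$.

### Projectors and Newton equations

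Let $\ell=(\ell_1,\dots,\ell_m)$ be an injective family of linear forms in a variable $\xi$. Let $K$ be the orthogonal projector of $\mathbb R^m$ whose kernel is the range of $\ell$. We work with
$$f(v)=\tfrac12|Kv|^2-\sum_j\log v_j .$$
Its Newton decrement is $\lambda$. We call $v$ normalized if $|Kv|^2=m$.

**Lemma 2.** Let $v^{(0)}>0$ be normalized, and let $\bar r>0$ satisfy $\sum_j\bar r_j\ell_j=0$. There is an instance $A$ with $2m$ rows whose descents are the descents on $f$ from $v^{(0)}$, stopped when $Kv>0$. Along them $\lambda_A=\sqrt2\lambda$. With $\Gamma=\max_jv^{(0)}_j$,
$$\Omega_A\le\frac{\Gamma^2|\bar r|^2}{\min_j(v_j^{(0)}\bar r_j)^2}.$$

*Proof.* For each $j$, take the two rows $(v_j^{(0)}K_j/\Gamma,\ \pm b_j\mathbf e_j)$. Here $K_j$ is row $j$ of $K$, $\mathbf e_j$ is a coordinate vector, and $b_j\ge0$ makes the norm one.

Exchanging the two copies preserves $F_A$, so all iterates have the form $(V,V)$. Put $v=\sqrt2\,v^{(0)}\circ V/\Gamma$. Then $A^T(V,V)=(\sqrt2Kv,0)$ and $F_A(V,V)=2f(v)+\text{const}$. This identifies the starting points, directions, normalizations and stopping tests. Since $K\bar r=\bar r$, a multiple of $x=(\bar r,0)$ gives the bound on $\Omega_A$. ∎

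For $v>0$, define $r$, $\xi$, $u$ and $U$ by
$$r=Kv=v+\ell(\xi),\qquad u_j=1-r_jv_j,\qquad U=\sum_ju_j=m-|r|^2 .$$
Both $r$ and $\xi$ are linear in $v$. We also write $\ell_j$ for the value $\ell_j(\xi)$.

Let $v\circ d$ be the Newton direction. It induces increments $\delta\xi$, $\delta\ell=\ell(\delta\xi)$ and $\delta r=v\circ d+\delta\ell$. Put $\tilde r=r+\delta r$. The Newton equation reads $\tilde r_j=(1-d_j)/v_j$. Elimination gives
$$\tilde r_j=\frac{r_j+v_j+\delta\ell_j}{1+v_j^2},\qquad d_j=\frac{u_j-v_j\delta\ell_j}{1+v_j^2},\qquad \sum_j\tilde r_j\ell_j(\cdot)=0, \tag{1}$$
$$\lambda^2=|d|^2+|\delta r|^2=\sum_j\frac{u_j^2+\delta\ell_j^2}{1+v_j^2}=u\cdot d=\sum_jd_j-r\cdot\delta r . \tag{2}$$
After a step of size $h$,
$$\begin{gathered}r'=(1-h)r+h\tilde r,\qquad u_j'=(1-h)(1+hd_j)u_j+h^2d_j^2,\\ U'=(1-h)U+h\big((1-h)\lambda^2+h|d|^2\big).\end{gathered}\tag{3}$$
So $U'$ is a convex combination of $U$ and a number in $[0,\lambda^2]$. In the normalizing variant, $U=0$ before each step. If $\lambda^2\le m/2$, the normalization therefore multiplies $v$, $r$ and $\xi$ by
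$$1+O(h\lambda^2/m). \tag{4}$$
Finally, suppose $|u_j|\le1/2$. From $r_jv_j=1-u_j$ and $r_j-v_j=\ell_j$ we get
$$r_j=(\ell_j)_++O\Big(\frac1{1+|\ell_j|}\Big),\qquad v_j\ge(\ell_j)_-,\qquad \frac{v_j|\ell_j|}{1+v_j^2}\le2 . \tag{5}$$

### Walls, pieces and starting points

Let $n$ be a large integer and $\Lambda=n^{20}$. The variable is $\xi=(\tau,p_1,\dots,p_k)$ with $p_i\in\mathbb R^2$. We call $q_i=p_i/\tau$ the position in disc $i$.

A *layer* with $\nu\ge3$ sides and apothem $R\ge1$ in disc $i$ consists of the forms
$$-\Lambda\big(R\tau-p_i\cdot e(2\pi j/\nu)\big),\qquad j=1,\dots,\nu .$$
These forms are *walls*, and all other forms are *pieces*. Both constructions below have these properties:

- every disc carries a layer, so that $|\ell(\xi)|\ge\Lambda|\xi|$;
- $m$ is of order $n$, and the number $P$ of pieces is $o(n)$;
- the matrix of the pieces has operator norm at most $\sqrt n$.

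**Lemma 3.** Let $q^\circ$ range over a compact set on which, at $(1,q^\circ)$, all walls are negative and some piece is positive. For $\tau>0$ and each piece put $r_j^\circ=(\ell_j+\sqrt{\ell_j^2+4})/2$, evaluated at $\tau(1,q^\circ)$. Put $r_j^\circ=0$ on walls. Exactly one $\tau=\tau^\circ$ gives $|r^\circ|^2=m$.

If $1\le\tau^\circ\le n$, there is a normalized $v^{(0)}>0$, continuous in $q^\circ$, at which
$$|q-q^\circ|=O(n^{-19}),\qquad r_j=O(n^{-9})\text{ on walls},\qquad u_j=O(n^{-7})\text{ on pieces}.$$

*Proof.* The function $|r^\circ|^2$ starts at $P<m$ and tends to infinity with $\tau$. With $a=(r_j^\circ)^2$ we have $\tau\,da/d\tau=2a(a-1)/(a+1)\ge2a-4$. So the derivative of $|r^\circ|^2$ is positive wherever its value is $m$. The root is thus unique and continuous in $q^\circ$.

Put $\xi^\circ=\tau^\circ(1,q^\circ)$ and $v=r^\circ-\ell(\xi^\circ)>0$. On pieces, $v_jr_j^\circ=1$. We have $r=Kr^\circ$ and $\ell(\xi-\xi^\circ)=r-r^\circ$, so $|\xi-\xi^\circ|\le\sqrt m/\Lambda$. Since $r^\circ$ vanishes on walls,
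$$|r-r^\circ|^2=-r^\circ\cdot\ell(\xi-\xi^\circ)\le m\sqrt n/\Lambda=O(n^{-18}).$$
On pieces $v_j=O(n^{3/2})$, which bounds $u_j$. Normalizing multiplies $v$ by $1+O(n^{-19})$ and gives $v^{(0)}$. ∎

We write $q_i=(1-z_i/n^2)\,e(\theta_i)$ and call $z_i$ the *depth*. The Newton direction is decomposed as
$$\delta\xi=\gamma\xi+\tau\Big(0,\ \Big(\frac{X_i}{n}\,e(\theta_i+\tfrac\pi2)-\frac{Y_i}{n^2}\,e(\theta_i)\Big)_{i\le k}\Big). \tag{6}$$
Thus $\gamma$ changes the scale, $X_i$ is tangential and $Y_i$ points inward. A step moves $q_i$ by $h/(1+h\gamma)$ times the $i$-th vector in (6).

### The helical instance

We now prove Theorem 1, assuming without loss of generality that $\varepsilon\le1/2$. Fix an integer $k\ge1+20/\varepsilon$ and a number $Z\ge2$ with $(2/Z)^{3/2}\le c/(48\sqrt k)$. Two large integers, first $G$ and then $\rho$, will be fixed in Lemma 6. Put
$$\sigma=G\rho,\qquad\beta=G\sigma^{3/2},\qquad\alpha=\frac{\beta}{\rho(1+G^2)} .$$
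These are all constants. Asymptotic notation refers to $n\to\infty$ and is uniform in $L\in[6,n^{1-\varepsilon}]$. Let
$$Q=\lceil n^{1/(k-1)}\rceil,\qquad w=\frac1{20Q},\qquad\omega=(1,\ 1+Q^{-1},\dots,1+Q^{-(k-1)}).$$
The forms are as follows.

- Each disc has one layer with $\rho n$ sides and apothem $1$, and one with $G^2\rho n$ sides and apothem $1+G^2/(2n^2)$.
- For each $s\in w^3\mathbb Z\cap[0,L]$ there is a piece, linear in $\xi$, given by
$$\ell_s=\tau e^{-\alpha s}c_s,\qquad c_s=1-\frac2{w^2}\sum_{i=1}^k\big(1-q_i\cdot e(s\omega_i)\big).$$
- There is a last piece $\ell_*=e^{-\alpha L}\tau/n$.

We have $w\to0$, $w^{-1}=O(n^{1/40})$, $Pw^{-4}=o(n)$ and $m/n\to k\rho(1+G^2)$. In particular, the three properties listed before Lemma 3 hold.

**Lemma 4.** If $|s|\le L$ and every $s\omega_i$ is within $10w$ of $2\pi\mathbb Z$, then $|s|\le10w$.

*Proof.* Subtracting the first coordinate from the others shows that $sQ^{-i}$ is within $1/Q$ of $2\pi\mathbb Z$ for $1\le i<k$. So $|s|Q^{-i}\le1$ implies $|s|Q^{-i}\le1/Q$, that is, $|s|Q^{-(i-1)}\le1$. Starting at $i=k-1$, we reach $|s|\le1$. The first coordinate then gives the claim. ∎

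We follow the angles as real numbers and write $\theta=t\omega+y$ with $y\perp\omega$. Define
$$\zeta_0=\frac{15k}{\alpha w^2}\,y,\qquad\zeta_i=\frac{\log z_i}{\log Z}\quad(1\le i\le k),\qquad\|\zeta\|=\max_{0\le i\le k}|\zeta_i| .$$
Call $v$ *balanced* if $\tau>0$ and
$$0\le U\le n^{1/4},\qquad|u_j|\le n^{-2/3}\text{ on pieces},\qquad|r_j|\le n^{-5}\text{ on walls}.$$
Call it *regular* if, in addition, $\frac12\le t\le L-\frac12$ and $\|\zeta\|\le3$.

Let $W=(X_i,Y_i)_{i\le k}$, and define vectors $D_j$ by $\delta\ell_j=\gamma\ell_j+D_j\cdot W$. Put
$$b(W)=-\sum_{\text{walls}}\log(-\ell_j-D_j\cdot W),\qquad\psi(z)=\sqrt{2z}+G^2\sqrt{2z+G^2}.$$
At a regular point, let $g_i=1+(\zeta_0)_i/6$. This number lies in $[\frac12,\frac32]$.

**Lemma 5.** The following hold at a regular point.

(a) The function $b$ is a sum over the discs. At $W=0$, the term of disc $i$ has gradient $(0,-\rho\psi'(z_i))$ and Hessian $\operatorname{diag}(\rho\psi'(z_i),-\rho\psi''(z_i))$. The error is $o(1)$ plus a quantity exponentially small in $\rho$.

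(b) The quantity $\tau e^{-\alpha t}$ is of order $w\sqrt n$.

(c) The part of $\sum_{\text{pieces}}(\ell_j)_+D_j$ in disc $i$ is $(-\beta g_i,0)+o(1)$.

*Proof.* (a) The factorization of Chebyshev polynomials gives, for $0<\varrho<R$,
$$\prod_{j=1}^\nu\big(R-\varrho\cos(\theta-2\pi j/\nu)\big)=2^{1-\nu}\varrho^\nu\big(\cosh(\nu\operatorname{arcosh}(R/\varrho))-\cos\nu\theta\big).$$
Take $\nu=\rho'n$, $R=1+a/n^2$, $\varrho=1-z/n^2$ and $x=n\theta$. Up to an additive constant, the barrier of this layer is
$$-\log\big(\cosh(\rho'\sqrt{2z+2a})-\cos\rho'x\big)+o(1).$$
This holds with two derivatives, uniformly in $x$ and in $z\in[Z^{-3},Z^3]$. In the same sense, the displayed function is $-\rho'\sqrt{2z+2a}$ plus a constant and a term exponentially small in $\rho'$.

A bounded displacement $(X,Y)$ changes $(x,z)$ to
$$(x+X,\ z+Y-X^2/2)+o(1), \tag{7}$$
again with two derivatives. Adding the two layers and differentiating $-\rho\psi(z+Y-X^2/2)$ proves (a).

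(b), (c) Call piece $s$ *near* if $|s-t|\le10w$, and *far* otherwise. There are $O(w^{-2})$ near pieces. For a far piece, Lemma 4 and $|y|=O(w^2)$ give an $i$ for which $\theta_i-s\omega_i$ is at least $9w$ from $2\pi\mathbb Z$. Hence $c_s\le-1$.

For a near piece, put $a=s-t$. Since $y\perp\omega$,
$$c_s=1-\frac{a^2|\omega|^2}{w^2}+O(w^2),\qquad n\frac{\partial c_s}{\partial X_i}=\frac{2(a\omega_i-y_i)}{w^2}+O(w).$$
Also $e^{-2\alpha a}=1-2\alpha a+O(w^2)$. We replace sums of mesh $w^3$ by integrals. The integrands have total variation $O(1/w)$, so this costs $O(w^2)$. On $[-1,1]$, the integrals of $(1-x^2)^2$, $x^2(1-x^2)$ and $1-x^2$ are $16/15$, $4/15$ and $4/3$. Therefore
$$w^3\sum_se^{-2\alpha a}(c_s)_+^2=\frac w{|\omega|}\Big(\frac{16}{15}+O(w)\Big),$$
$$w^3\sum_se^{-2\alpha a}(c_s)_+\,n\frac{\partial c_s}{\partial X_i}=\frac w{|\omega|}\Big(-\frac{16\alpha\omega_i}{15|\omega|^2}-\frac{8y_i}{3w^2}+O(w)\Big).$$
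Balance, (5) and $P=o(n)$ give $\sum_{\text{pieces}}(\ell_j)_+^2=m+o(m)$. The piece $\ell_*\le\tau e^{-\alpha t}/n$ is negligible in this sum, so the first formula gives (b).

Dividing the second formula by the first, the $X_i$ component in (c) is
$$-\frac mn\Big(\frac\alpha k+\frac{5y_i}{2w^2}\Big)+o(1)=-\beta g_i+o(1).$$
Since $|\partial c_s/\partial Y_i|\le2/(nw)^2$, the $Y_i$ component is $O(w^{-4}/n)=o(1)$. ∎

### One step

**Lemma 6.** One can fix $G$ and $\rho$ so that the following holds for large $n$. Let $v$ be regular, and take a step with $c\le(1+\sqrt2\lambda)h\le1$.

(i) The vector $r=Kv$ has a negative coordinate.

(ii) The next point is balanced, $t<t'\le t+1/n$, and $\|\zeta'-\zeta\|\le1/10$.

(iii) For $0\le i\le k$, if $|\zeta_i|\ge1$, its modulus increases strictly along the segment from $\zeta_i$ to $\zeta_i'$.

*Proof.* (i) The vector $r$ is orthogonal to $\ell(1,0,\dots,0)$. That vector has entry $e^{-\alpha L}/n$ at $*$, and all its other entries are at most $-e^{-\alpha L}$. If $r\ge0$, it follows that $|r|\le2r_*$. But $r_*=O(1)$ by (5) and Lemma 5(b), while $|r|^2=m-U$. This is a contradiction.

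*The linear system.* By (1), the pair $(\gamma,W)$ minimizes
$$\sum_j\Big(\phi_j\,\delta\ell_j+\tfrac12\kappa_j\,\delta\ell_j^2\Big),\qquad\kappa_j=\frac1{1+v_j^2},\qquad\phi_j=\kappa_j(r_j+v_j)=r_j+\kappa_ju_jv_j .$$

On walls, $v_j=r_j-\ell_j\ge n^{17}$ and $|D_j/\ell_j|=O(n)$. Up to factors $1+O(n^{-17})$, we have $\phi_j=-1/\ell_j$ and $\kappa_j=1/\ell_j^2$. Summing over walls,
$$\sum\phi_jD_j=\nabla b+o(1),\qquad\sum\kappa_jD_jD_j^T=\nabla^2b+o(1),$$
$$\sum\kappa_j\ell_jD_j=O(1),\qquad\sum\kappa_j\ell_j^2=m-P+o(1).$$

On pieces, (5) gives $\phi_j=(\ell_j)_++O(1/(1+(\ell_j)_-))$ and $\kappa_j\le1/(1+(\ell_j)_-^2)$. Moreover $D_*=0$, and
$$|D_s|=O\big(|\ell_s|/(nw^2)\big)\text{ for far }s,\qquad|D_s|=O(n^{-1/2}w^{-2})\text{ for near }s. \tag{8}$$
Summing over pieces,
$$\sum\phi_jD_j=\sum(\ell_j)_+D_j+o(1),\qquad\sum\kappa_j|D_j|^2=o(1),\qquad\sum\kappa_j\ell_j^2=O(n).$$
By Cauchy–Schwarz, the pieces contribute $o(\sqrt n)$ to $\sum\kappa_j\ell_jD_j$.

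Since $r\cdot\ell(\xi)=0$, the linear coefficient of $\gamma$ is
$$\sum_j\phi_j\ell_j=-U+\sum_j\kappa_ju_j(2-u_j)=O(n^{1/3}).$$
Here we used that $\kappa_j|u_j(2-u_j)|\le v_j^{-2}+r_j^2$ on walls.

In the variables $(\sqrt n\,\gamma,W)$, the system is therefore block diagonal up to $o(1)$. By Lemma 5(a), its blocks are bounded and uniformly positive definite when $\rho$ is large. We obtain
$$\gamma=o(n^{-1/2}),\qquad W=-(\nabla^2b)^{-1}\Big(\nabla b+\sum_{\text{pieces}}(\ell_j)_+D_j\Big)+o(1).$$
Balance gives $\sum_j\kappa_ju_j^2=o(1)$. So (2) yields $\lambda^2=W^T\nabla^2b\,W+o(1)=O(1)$.

*Balance is preserved.* The bound on $U$ follows from (3). On walls, $|\tilde r_j|\le(1+\lambda)/v_j=O(n^{-17})$. On pieces, (1), (5) and (8) give $d_j=O(n^{-9/20})$. Hence (3) gives
$$|r_j'|\le(1-h+o(h))\,n^{-5}\text{ on walls},\qquad|u_j'|\le(1-h+o(h))\,n^{-2/3}\text{ on pieces}.$$
These margins absorb the factor (4).

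*The motion.* On $[Z^{-3},Z^3]$, as $G\to\infty$, we have $\psi'(z)/G\to1$ and $-\psi''(z)\to(2z)^{-3/2}$ uniformly. Let $E$ denote quantities that become uniformly as small as we wish when $G$, then $\rho$, then $n$ are taken large. Lemma 5 gives
$$X_i=G\sqrt\sigma\,(g_i+E),\qquad Y_i=G\big((2z_i)^{3/2}+E\big),\qquad\lambda=G\sigma(|g|+E).$$
Thus $h=\eta/(G\sigma)$ with $c/(3\sqrt k)\le\eta\le2$. By (7),
$$\theta_i'-\theta_i=\frac{\eta\,(g_i+E)}{n\sqrt\sigma},\qquad z_i'-z_i=\frac\eta\sigma\Big((2z_i)^{3/2}-\frac{\eta g_i^2}2+E\Big). \tag{9}$$
For large $\sigma$, this proves the rest of (ii), because $nw^2\to\infty$.

The number $\eta g_i^2/2$ lies in $[c/(24\sqrt k),\,9/4]$. By the choice of $Z$, the depth increases if $z_i\ge Z$ and decreases if $z_i\le1/Z$. This proves (iii) for $i\ge1$.

Finally, $\zeta_0\perp\omega$ and $\omega=\mathbf 1+o(1)$. By (9), the product $\zeta_0\cdot(\zeta_0'-\zeta_0)$ is a positive multiple of $|\zeta_0|^2/6+E$. It is positive when $|\zeta_0|\ge1$, which proves (iii) for $i=0$. ∎

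### Existence of a long trajectory

Let $T=\lfloor n(L-3)\rfloor$, and let $\mathcal B$ be the ball $\|\zeta^\circ\|\le2$ in $\omega^\perp\times\mathbb R^k$. Together with $t=1$, each $\zeta^\circ\in\mathcal B$ determines positions $q^\circ$.

The calculation of Lemma 5(b) shows that $\tau^\circ$ is of order $w\sqrt n$. So Lemma 3 gives a regular starting point, continuous in $\zeta^\circ$, with $\zeta=\zeta^\circ+o(1)$. Run the descent from it with $h=H(\sqrt2\lambda)$, and interpolate $\zeta$ linearly between steps. By Lemma 6(ii), the first $T+2$ iterates remain regular for as long as $\|\zeta\|\le3$.

Suppose that every such path reaches $\|\zeta\|=5/2$ by time $T$. Whenever $\|\zeta\|\in[1.5,2.8]$, any component attaining the norm had modulus at least one at the start of the current step. By Lemma 6(iii), the norm is strictly increasing in this range. The first time at which it equals $5/2$ is therefore continuous in $\zeta^\circ$. So is the point reached at that time.

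This defines a continuous map from $\mathcal B$ to the complement of the origin. Paths starting on $\partial\mathcal B$ have increasing norm and avoid the origin. Hence the restriction of the map to $\partial\mathcal B$ is homotopic to the inclusion, within the complement of the origin. Such a map cannot extend to $\mathcal B$, a contradiction.

Some starting point $v^{(0)}$ therefore gives $T$ regular iterates. By Lemma 6(i), none of them passes the stopping test.

### The margin

We construct $\bar r$. Give weight one to each piece $\ell_s$ and to each wall of a second layer. In the first layer of disc $i$, give the wall with normal $e$ the weight $1+a_i\cdot e$.

The coefficient of $p_i$ from this layer is $\Lambda\rho n\,a_i/2$. The second layer contributes zero, and the pieces contribute a vector of norm at most $2P/w^2$. So some $a_i$ with $|a_i|\le1/2$ cancels the total.

The weighted sum of the forms is now $-C_0\tau$, with $\Lambda\le C_0=O(n\Lambda)$. Set $\bar r_*=C_0ne^{\alpha L}$. Then $\sum_j\bar r_j\ell_j=0$, $\min_j\bar r_j\ge1/2$ and $|\bar r|=O(n^{22}e^{\alpha L})$.

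The entries of $v^{(0)}$ lie between $1/(2\sqrt m)$ and $O(n^{21})$. For large $n$, Lemma 2 gives an instance with $2m$ rows and
$$\Omega_A\le n^{100}e^{2\alpha L}.$$
Given $M$ and $\Omega$ as in Theorem 1, choose
$$n=\Big\lfloor\frac M{4k\rho(1+G^2)}\Big\rfloor,\qquad L=\min\Big(\frac{\log\Omega}{5\alpha},\ n^{1-\varepsilon}\Big).$$
For large $M$ we have $L\ge6$, $2m\le M$, $\Omega_A<\Omega$ and $T\ge c'M\log\Omega$.

The first $T$ iterates depend continuously on $A$, and each fails the stopping test strictly. The condition $\Omega_A<\Omega$ is also open. Rational points are dense in the unit sphere, so the rows can be taken rational. Theorem 1 follows. ∎

### Arbitrary step sizes

We now prove Theorem 2. Take one disc and one layer, with $n$ sides and apothem one. Add two pieces,
$$\ell_0=\tau-\beta\,p\cdot(0,1),\qquad\ell_*=\tau/n^2 .$$
Here $\beta$ is a new parameter between a large absolute constant and $n^{1/3}$. Implied constants in this section are absolute, and $\gtrsim$ and $\asymp$ denote inequality and equality up to such constants. For each wall put
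$$x_j=n(2\pi j/n-\theta)\ \text{ reduced to }(-\pi n,\pi n],\qquad s_j=\frac{n^2v_j}{\Lambda\tau}.$$
Let $\Phi=\sum_{\text{walls}}1/s_j$, and let $\mathbb E$ denote the average over walls with weights $\pi_j=1/(s_j\Phi)$.

In this section, $v$ is *regular* if $\tau>0$ and
$$0\le U\le\beta\sqrt n,\qquad|u_0|,|u_*|\le\tfrac14,\qquad|r_j|\le n^{-5}\text{ on walls}, \tag{10}$$
$$\Phi\ge e^{-3},\qquad|\theta|\le1/(4\beta). \tag{11}$$
Lemma 3 with $q^\circ=(1-n^{-2},0)$ gives a regular start with $\Phi\ge1/2$. We examine an arbitrary step from a regular point.

**Geometry.** Since $v>0$, (10) gives $|p|\le(1+O(n^{-2}))\tau+O(n^{-25})$. Then (5), (10) and (11) give
$$\tau\asymp\ell_0\asymp r_0\asymp\sqrt n,\qquad v_0\asymp n^{-1/2},\qquad r_*\asymp v_*\asymp1 .$$
Moreover,
$$s_j=z+|q|\,n^2\big(1-\cos(x_j/n)\big)+O(n^{-20}).$$
Positivity of the $s_j$ bounds $z$ below, and $\Phi\ge e^{-3}$ bounds it above. So $z=O(1)$.

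Call the two walls with $-2\pi<x_j\le2\pi$ *close*. They have $0<s_j=O(1)$. For the other walls, comparison with the smallest $s_j$ gives $s_j\asymp x_j^2$.

Put $\chi_j=n\sin(x_j/n)$. Over the walls that are not close,
$$\sum\frac1{s_j}=O(1),\quad\sum\frac{\chi_j^2}{s_j^2}=O(1),\quad\sum\frac{|\chi_j|}{s_j}=O(\log n),\quad\sum\frac{\chi_j}{s_j}=O(1). \tag{12}$$
For the last sum, pair the successive walls on the two sides. Up to a negligible error, the summand is an odd function of $x_j$ with derivative $O(x_j^{-2})$.

A regular point is not a solution. Indeed, at $\tau=1$ and $p=(0,1/2)$, every form is at most $-1$ except $\ell_*=n^{-2}$. So $r\ge0$ would give $|r|\le2r_*=O(1)$, contrary to (10).

**The decrement is $O(\beta)$.** By (6), on walls,
$$s_jd_j=\gamma s_j+Y\cos(x_j/n)-X\chi_j+O\big(n^{-18}(\lambda+|\gamma|)\big). \tag{13}$$
Sum $d_j^2$ over the walls that are not close. By (12), the cross terms with $\gamma$ are $O(|\gamma|(|X|+|Y|)\log n)$. Two walls with bounded $x_j$ already control $X^2+Y^2$. Hence
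$$n\gamma^2+X^2+Y^2=O(\lambda^2).$$
Equations (12) and (13) now give $\sum_jd_j=n\gamma+O(\lambda)$, where the sum is over all forms.

Next, $r\cdot\delta r=r_0\,\delta\ell_0+O(\lambda)$ and $r_0\ell_0=n-U+O(1)$. So $r\cdot\delta r=(n-U)\gamma+O(\beta\lambda)$. By (2),
$$\lambda^2=U\gamma+O(\beta\lambda)=O(\beta\lambda).$$
Thus $\lambda=O(\beta)$ and $\gamma=o(1)$.

**Conditions (10) are preserved.** The bound on $U$ follows from (3). For the two pieces, (1) and (5) give $|d_j|\le1/4+o(1)$. Hence $|u_j'|\le1/4-h/8+o(h)$. It also follows that $\tilde r_0\asymp\sqrt n$ and $\tilde r_*\asymp1$, and that both are positive.

On walls that are not close, $|\tilde r_j|\le(1+\lambda)/v_j=O(n^{-17})$. The matrix of the two close walls has smallest singular value $\gtrsim\Lambda/n$. The identity $\sum_j\tilde r_j\ell_j(\cdot)=0$ therefore gives $\tilde r_j=O(n^{-15})$ for those two. By (3) and (4), the next point satisfies (10).

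**The iterate moves slowly.** Evaluate the last identity of (1) at $\tau=1$, $p=0$. It gives $\sum_{\text{walls}}\tilde r_j>0$, which means $\mathbb E\,d\le1$. By Jensen's inequality,
$$\frac{\Phi'}\Phi=(1+h\gamma)\,\mathbb E\frac1{1+hd}\ \ge\ \frac{1-h/2}{1+h}\ \ge\ e^{-2h}. \tag{14}$$
The wall with the smallest $s_j$ has $\pi_j\gtrsim1$. All the numbers $1+hd_j$ are positive, and their average is at most two. So this wall still has $s_j'=O(1)$ after the step.

The new position satisfies $|q'|\le1+O(n^{-2})$. Its angle with the normal of this wall is therefore $O(1/n)$, and
$$|\theta'-\theta|=O(1/n). \tag{15}$$

**Only very short steps lead away from the boundary.** Suppose $\Phi\le1$. Then every $s_j\ge1$, so (12) holds with the close walls included. Evaluate the identity of (1) at $\tau=0$, $p=e(\theta+\pi/2)$:
$$\sum_{\text{walls}}\frac{(1-d_j)\chi_j}{s_j}=\frac{\beta\tau\tilde r_0\cos\theta}{n}\gtrsim\beta .$$
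By (12) and (13), the left side is $O(1+|X|+|Y|)$. Since $\beta$ is large, $|X|+|Y|\gtrsim\beta$. By (13), one of the close walls then has $|d_j|\gtrsim\beta$. It also has $\pi_j\gtrsim1$.

Using $1/(1+a)=1-a+a^2/(1+a)$, we obtain, for an absolute $c_1>0$,
$$\mathbb E\frac1{1+hd}\ge1-h+c_1\min(h^2\beta^2,h\beta).$$
Put $C_1=2/c_1$ and assume $\beta\ge C_1$. If $h\ge C_1/\beta^2$, the right side is at least $1+h$. Since $(1-h/2)(1+h)\ge1$,
$$\Phi\le1\ \text{ and }\ h\ge C_1/\beta^2\quad\Longrightarrow\quad\Phi'\ge\Phi. \tag{16}$$

**Counting steps.** By (15), the bound on $\theta$ in (11) holds for $\gtrsim n/\beta$ steps. By (14), a step from $\Phi>1$ ends at $\Phi\ge e^{-2}$. By (14) and (16), a step from $\Phi\le1$ lowers $\log\Phi$ by at most $2C_1/\beta^2$.

Every descent therefore remains regular for $\gtrsim\min(\beta^2,n/\beta)$ steps. The choice $\beta=n^{1/3}$ gives the count in (b).

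Under the assumption of (a), we have $h\ge c/(1+\sqrt2\lambda)\gtrsim c/\beta$. Take $\beta$ to be a sufficiently large constant depending on $c$. Then $h\ge C_1/\beta^2$ at every regular point, so $\Phi$ stays at least $e^{-2}$. The descent takes $\gtrsim n/\beta$ steps.

It remains to bound the margin. Give $\ell_0$ weight one, and give the wall with normal $e$ the weight $1+a\cdot e$, where $a=(0,2\beta/(n\Lambda))$. Give $\ell_*$ the weight $n^2(n\Lambda-1)$. These weights are at least $1/2$, and the weighted forms sum to zero.

The entries of $v^{(0)}$ again lie between $1/(2\sqrt m)$ and $O(n^{21})$. Lemma 2 gives $2n+4$ rows and $\Omega_A\le n^{100}$. Taking $n=\lfloor M/2\rfloor-2$ proves Theorem 2. ∎

## Proof of corollaries

In the range of Theorem 1, $\log(2M\Omega)=\Theta(\log\Omega)$. So Corollary 1 follows from Theorem 1 and Lemma 1.

For Corollary 2, let $\varphi(h)$ be the value of $F_A$ along the Newton direction. Self-concordance gives
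$$\varphi'(h)\le-\lambda_A^2+\frac{h\lambda_A^2}{1-h\lambda_A}\qquad(0\le h<1/\lambda_A).$$
The right side is convex, and it is negative until it vanishes at $h=1/(1+\lambda_A)$. Exact line search on $(0,1]$ therefore returns at least this value.

Integrating gives $\varphi(h)\le\varphi(0)-h\lambda_A^2/2$ for $h\le1/(1+\lambda_A)$. So backtracking with shrink factor $c$ returns $h\ge c/(1+\lambda_A)$. Theorem 2(a) applies to both searches. The last statement follows from Theorem 2(b) and Lemma 1. ∎

## Appendix A: The known upper bounds

This appendix recalls the proof of Lemma 1. Write $F=F_A$, $F^*=\min F$, $\Omega=\Omega_A$ and $\lambda=\lambda_A$. The following facts are proved in [4]:

- $\mathbf 1\cdot v\le\sqrt\Omega\,|A^Tv|$ for $v\ge0$;
- $F(\mathbf 1/M)-F^*\le M\log(M\Omega)+1$;
- $F(v)-F^*<1/(2M\Omega+2)$ implies $AA^Tv>0$.

We also use three facts about self-concordant functions [3, 8]:

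- the step $1/(1+\lambda)$ lowers the value by at least $\lambda-\log(1+\lambda)$;
- if $\lambda\le1/2$, the gap to the minimum is at most $\lambda^2$;
- if $\lambda<1$, a full step leaves a decrement of at most $(\lambda/(1-\lambda))^2$.

**Descent.** Normalizing never increases $F$. By convexity, a step of a $c$-rule lowers $F$ by at least $c(\lambda-\log(1+\lambda))$. This is at least an absolute constant times $c\min(1,F-F^*)$, which gives the first bound.

**Path following.** Put $a=-\nabla F(\mathbf 1/M)$. Its entries lie in $[M-1,M+1]$. The point $\mathbf 1/M$ minimizes $F(v)+\mu\,a\cdot v$ for $\mu=1$.

Suppose that the decrement of this function at $v$ is at most $1/10$. Differentiating along $v$ gives
$$|A^Tv|^2-M\le\tfrac1{10}\sqrt{M+|A^Tv|^2},$$
so $|A^Tv|^2\le2M$. Then $\nabla F(v)$ has local dual norm at most $3\sqrt M$, and $\mu a$ has local dual norm at most $4\sqrt M$. Multiplying $\mu$ by $1-1/(40\sqrt M)$ leaves a decrement of at most $1/5$. One full Newton step restores the bound $1/10$.

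Throughout, $v_j\le\sqrt{2M\Omega}$. After $O(\sqrt M\log(2M\Omega))$ steps, the dual norm of $\mu a$ is therefore below $1/10$, and $\lambda\le1/5$. A further $O(\log(2M\Omega))$ full Newton steps on $F$ give $AA^Tv>0$. ∎
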